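\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ccra}{\textsc{CCRA}}
\newcommand{\setcover}{\textsc{Set Cover}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\Wtwo}{\textsf{W}[2]}
\newcommand{\redirect}{\#\texttt{redirections}}

\title{A Short Hardness Proof for Controlling Delegations\\ in Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outsider who can redirect delegations in a liquid democracy may be able to
choose the winner. According to the main theorem of Alouf-Heffetz, Inamdar,
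Jain, More, and Talmon, deciding whether this can be done within a budget is
\NP-hard and \Wtwo-hard when voters may have several delegates, even if every
direct voter approves a single candidate. We give a short proof of this
theorem, with all of its restrictions on degrees, path lengths, and costs, for
the union, approval, and GreedyMRC unraveling functions. The proof is one
reduction from \setcover{} in which every set gets a delegation tree of its own.
\end{abstract}

\section{Introduction}

Liquid democracy lets a voter either fill in a ballot or leave the decision to
other voters, who may pass it on in turn. One delegation can therefore carry
many votes, and this makes delegations a natural target for someone who wants
to rig an election.

Alouf-Heffetz et al.~\cite{AIJMT} modeled this threat by the problem
\textsc{Constructive Control by Redirecting Arcs} (\ccra), in which a
controller pays to redirect delegations so that a preferred candidate
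$c^\star$ wins. Their main theorem concerns elections in which each direct
voter approves one candidate and only one voter approves $c^\star$. It states
that the problem is hard both on shallow delegation graphs and on delegation
graphs of small degree. Their proof builds one gadget for each case, and it
uses exchange arguments to bring a solution into a form from which a vertex
cover can be read.

Here we give a simpler proof. We represent each set of a \setcover{} instance by
a separate tree, and we price each arc of a tree by the number of voters of
that tree who depend on it. The prices limit the score that $c^\star$ can
reach. All rivals start exactly at this limit, so each of them must lose a
vote. Hence the trees that the controller touches form a cover. We never
modify a solution or ask where its arcs were sent, and the shape of the trees
plays no role. The different cases of the theorem are just different shapes.

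In the small-degree case we get in-degree one, where \cite{AIJMT} has two. The
same argument covers their second hardness theorem, on single delegations with
larger ballots. For one case of that theorem it matters whether passive voters
may approve $c^\star$ initially, and we determine the complexity under both
readings.

\section{Related Work}

The closest work is \cite{AIJMT}. The problem and the hardness statements are
theirs. So are several parts of our gadget: a cheap arc placed in front of a
fan of dearer ones, the splitting of this fan to reduce the out-degree, and
the arrangement of auxiliary voters along a path. We do not use any of their
results.

Padding the rivals of $c^\star$ to a common score, so that beating all of them
becomes a covering problem, is a standard device for approval voting. See the
work on control by Hemaspaandra et al.~\cite{HHR} and on bribery by
Faliszewski et al.~\cite{FHH}. Liu et al.~\cite{LFZL} study the parameterized
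version of approval control.

Other forms of outside influence on liquid democracy have also been
considered. Bentert et al.~\cite{BBRT} add and delete delegation options in a
model where each voter ends up with one delegate. Like us, they bound scores
by reachability and use auxiliary delegators to make a voter heavy.
Alouf-Heffetz et al.~\cite{AJLP} study the control of a voter's power. We are
not aware of a proof of the main theorem of \cite{AIJMT} other than the
original one.

\section{Control by Redirecting Arcs}

We recall the model of \cite{AIJMT}, and then isolate the two properties of
unraveling that the proof needs.

\subsection{Formal Model}

An instance is made of the following parts.
\begin{itemize}
\item An acyclic \emph{delegation graph} $G$ on the voters, whose arcs have
costs in $\mathbb{N}$. Sinks are \emph{active} voters and all other voters are
\emph{passive}. The length of a path is its number of arcs.
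\item A set of candidates, and a nonempty ballot of approved candidates for
each active voter.
\item An \emph{unraveling function} $\calR$. The ballot of a passive voter is
obtained, recursively, by applying $\calR$ to the ballots of its
out-neighbors. The \emph{union} function returns their union. The
\emph{approval} function returns all candidates that occur in the largest
number of them. \emph{GreedyMRC} selects all such candidates, discards the
ballots containing any of them, and repeats until no ballot is left.
\item A preferred candidate $c^\star$ and a budget $k$.
\end{itemize}
The \emph{score} of a candidate is the number of voters, active or passive,
who approve it. To \emph{redirect} an arc $(u,v)$ is to pay its cost and
replace it by an arc $(u,v')$. The graph must remain acyclic. We write
\redirect{} for the number of redirected arcs.

\begin{center}
\fbox{\parbox{0.93\textwidth}{%
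\textsc{Constructive Control by Redirecting Arcs} (\ccra)\\
\textbf{Input:} $G$, the costs, the ballots, $\calR$, $c^\star$, and $k$, as above.\\
\textbf{Question:} Can arcs of total cost at most $k$ be redirected so that
$c^\star$ has a strictly higher score than every other candidate?}}
\end{center}

\begin{example}
Let $r$ delegate to $q$, and let $q$ delegate to two active voters with
ballots $\{x\}$ and $\{y\}$. Let $v^\star$ be an active voter with ballot
$\{c^\star\}$. Redirecting $(r,q)$ to $v^\star$ gives $c^\star$ one more vote,
and takes a vote from both $x$ and $y$. Redirecting an arc of $q$ to $v^\star$
instead gives $c^\star$ two more votes, those of $q$ and $r$. Our reduction
will price these two moves at $1$ and $2$.
\end{example}

\subsection{Two Properties of Unraveling}

Each of the three functions satisfies the following.
\begin{itemize}
\item[(U1)] Given nonempty ballots, it returns a nonempty subset of their union.
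\item[(U2)] Given pairwise disjoint nonempty ballots, it returns their union.
\end{itemize}
Property (U1) is immediate from the definitions. For (U2), every candidate in
the union occurs exactly once. So the approval function selects them all, and
so does the first round of GreedyMRC.

By (U1) and induction, a voter who approves a candidate has a path to an
active voter who approves it. By (U2), a voter with one delegate copies the
ballot of that delegate. Table~\ref{tab:results} lists the results.

\begin{table}[ht]
\centering\footnotesize
\caption{Complexity of \ccra{} when exactly one voter, active or passive,
approves $c^\star$. A bound in parentheses applies only to its own entry.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Setting & Delegation graph & Classical & Parameter $k+\redirect$\\
\midrule
One approval per & length $\le2$, costs $1,2$ & \NP-hard (out-degree $\le3$) & \Wtwo-hard\\
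active voter (Thm~\ref{thm:main}) & out-degree $\le2$, in-degree $\le1$ & \NP-hard & \Wtwo-hard\\
\midrule
One delegate, unit & length $\le1$ & \NP-hard (ballot size $\le3$) & \FPT\\
costs (Thms~\ref{thm:single}, \ref{thm:fpt}) & in-degree $\le1$ & \NP-hard (ballot size $\le3$) & \Wtwo-hard\\
\bottomrule
\end{tabular}
\end{table}

\section{Hardness Results}

In \setcover{} we are given a universe $U$, a family $\calF$ of nonempty
subsets of $U$, and an integer $k$, and we ask whether at most $k$ of the sets
cover $U$. We use two classical facts. The problem is \Wtwo-hard with respect
to $k$ \cite[Chapter~13]{CFK}. It is also \NP-hard when every set has at most
three elements and every element is in at most two sets, since this case
includes \textsc{Vertex Cover} on graphs of maximum degree three~\cite{GJS}.

The following is Theorem~1 of \cite{AIJMT}, with the in-degree in (b) lowered
from two to one.

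\begin{theorem}\label{thm:main}
Let $\calR$ be the union, approval, or GreedyMRC function. Suppose that every
active voter approves exactly one candidate, and that exactly one voter, active
or passive, approves $c^\star$. Then \ccra{} is \NP-hard, and \Wtwo-hard with
respect to $k+\redirect$, under each of the following restrictions:
\begin{enumerate}
\item[(a)] all paths have length at most two and all costs are in $\{1,2\}$;
\item[(b)] all out-degrees are at most two and all in-degrees are at most one.
\end{enumerate}
In case (a), the \NP-hardness holds even if all out-degrees are at most three.
\end{theorem}

\begin{proof}
Take an instance $(U,\calF,k)$ of \setcover{} with $2\le k\le|\calF|$; other
instances are easy. Add a new element $z$ and the set $Z=\{z\}$, and increase
$k$ by one. The answer is unchanged, and now every cover contains $Z$. The
candidates are $c^\star$ and the elements of $U$, the budget is $k$, and the
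graph $G$ is built as follows (see Figure~\ref{fig:trees}).
\begin{itemize}
\item \emph{Trees.} For each $S\in\calF$, take a separate tree $T_S$ on at most
$2|S|$ voters, directed away from a root $r_S$ that has exactly one child. It
has $|S|$ leaves, one with ballot $\{x\}$ for each $x\in S$. In particular,
$T_Z$ is a single arc. The cost of an arc $(u,v)$ is the number of voters on
the path from $r_S$ to $u$, both ends included.
\item \emph{Followers.} Let $N$ be the total number of voters in the trees.
Add $N$ followers, forming either a star or a path directed toward $r_Z$.
Their arcs cost $1$.
\item \emph{Isolated voters.} Add a voter $v^\star$ with ballot $\{c^\star\}$.
For each $x\in U$, add voters with ballot $\{x\}$ until the score of $x$ is
exactly
\[
\theta=N+k+1 .
\]
\end{itemize}
By (U2), each tree voter approves exactly the candidates on the leaves it can
reach. Thus $r_S$ has ballot $S$ and the followers have ballot $\{z\}$. Before
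the last step, $z$ has score $N+2$ and every other element has score at most
$N$, so that step is possible. The construction takes polynomial time.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  p/.style={circle,draw,inner sep=2pt},
  a/.style={rectangle,draw,inner sep=2.5pt},
  w/.style={font=\scriptsize,fill=white,inner sep=1pt}]
\begin{scope}
\node[p,label=left:$r_S$] (r) at (0,0) {};
\node[p] (q) at (1.4,0) {};
\node[a] (x1) at (3.2,0.7) {$x_1$};
\node[a] (x2) at (3.2,0) {$x_2$};
\node[a] (x3) at (3.2,-0.7) {$x_3$};
\draw[->] (r) -- node[w]{1} (q);
\foreach \i in {1,2,3} {\draw[->] (q) -- node[w]{2} (x\i);}
\node[p,label=above:$r_Z$] (rz) at (1.4,-1.9) {};
\node[a] (z) at (3.2,-1.9) {$z$};
\draw[->] (rz) -- node[w]{1} (z);
\foreach \i/\y in {1/-1.5,2/-1.9,3/-2.3}
  {\node[p] (f\i) at (0,\y) {}; \draw[->] (f\i) -- (rz);}
\node at (1.6,-2.9) {(a)};
\end{scope}
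\begin{scope}[xshift=6.5cm]
\node[p,label=left:$r_S$] (R) at (0,0) {};
\node[p] (Q) at (1.4,0) {};
\node[p] (P) at (2.8,-0.35) {};
\node[a] (y1) at (2.8,0.7) {$x_1$};
\node[a] (y2) at (4.4,0) {$x_2$};
\node[a] (y3) at (4.4,-0.7) {$x_3$};
\draw[->] (R) -- node[w]{1} (Q);
\draw[->] (Q) -- node[w]{2} (y1);
\draw[->] (Q) -- node[w]{2} (P);
\draw[->] (P) -- node[w]{3} (y2);
\draw[->] (P) -- node[w]{3} (y3);
\node[p] (g1) at (0,-1.9) {};
\node[p] (g2) at (0.9,-1.9) {};
\node[p] (g3) at (1.8,-1.9) {};
\node[p,label=above:$r_Z$] (RZ) at (2.8,-1.9) {};
\node[a] (ZZ) at (4.4,-1.9) {$z$};
\draw[->] (g1) -- (g2); \draw[->] (g2) -- (g3); \draw[->] (g3) -- (RZ);
\draw[->] (RZ) -- node[w]{1} (ZZ);
\node at (2.2,-2.9) {(b)};
\end{scope}
\end{tikzpicture}
\caption{The tree of $S=\{x_1,x_2,x_3\}$, and $T_Z$ with three followers drawn,
in the two cases of Theorem~\ref{thm:main}. Boxes are active voters and
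numbers are costs.}
\label{fig:trees}
\end{figure}

For the forward direction, extend a cover to exactly $k$ sets. For each of
these sets $S$, redirect the arc leaving $r_S$ to $v^\star$, at a total cost of
$k$. These $k$ roots now have ballot $\{c^\star\}$, and so do the $N$
followers, because $Z$ is in the cover. No other ballot changes. Together with
$v^\star$, this gives $c^\star$ the score $\theta$. Every element has lost the
vote of a root and has gained nothing, so $c^\star$ is the unique winner.

For the reverse direction, suppose that $c^\star$ is the unique winner in a
graph $G'$ obtained by redirecting a set $A$ of arcs of total cost at most $k$.

\begin{claim}\label{clm:cap}
The score of $c^\star$ in $G'$ is at most $\theta$.
\end{claim}

\begin{proof}
Apart from $v^\star$ and the $N$ followers, only tree voters can approve
$c^\star$. Let $w$ be one who does. By (U1), $G'$ has a path from $w$ to
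$v^\star$. Since $w$ cannot leave its tree in $G$, this path uses a redirected
arc. If the first such arc was $(u,v)$ in $G$, then $w$ lies on the path from
the root of its tree to $u$. The number of voters on that path is the cost of
$(u,v)$. Summing over the tree arcs in $A$, there are at most $k$ such
voters $w$.
\end{proof}

Regard the followers as part of $T_Z$, and call $S$ \emph{touched} if $T_S$
contains an arc of $A$. At most $|A|\le k$ sets are touched. Let $x\in U$. By
Claim~\ref{clm:cap}, its score has dropped below $\theta$, so some voter
approves $x$ in $G$ but not in $G'$. Isolated voters and voters of untouched
trees keep their ballots, since nothing they can reach has changed. This voter
therefore belongs to a touched $T_S$, and $x\in S$. So the touched sets
cover $U$.

It remains to choose the shapes. A singleton set always gets a single arc. For
(a), let the child of $r_S$ be the parent of all leaves when $|S|\ge2$, and let
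the followers form a star. Then paths have length at most two, costs are $1$
or $2$, and out-degrees are at most $\max_S|S|$. For (b), let the child of
$r_S$ be the root of a full binary tree with $|S|$ leaves, and let the
followers form a path. Starting from sets of size at most three gives both
\NP-hardness statements. Starting from arbitrary sets gives both
\Wtwo-hardness statements, since positive costs imply $k+\redirect\le2k$.
\end{proof}

\begin{remark}
The role of the followers is to let $c^\star$ reach a score much larger than
the budget, which is needed for \Wtwo-hardness. In \cite{AIJMT}, that part is
obtained by repeating the \textsc{Vertex Cover} reduction for \textsc{Hitting
Set}. The reduction pads every rival to score $k$, so as written it applies
only when the sets to be hit have fewer than $k$ elements, and this case is
fixed-parameter tractable by branching. The followers remove this limitation.
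\end{remark}

If active voters may approve several candidates, each tree can be shrunk to
one arc. This gives Theorem~2 of \cite{AIJMT}, with the reading of one
hypothesis made explicit.

\begin{theorem}\label{thm:single}
Let $\calR$ be as in Theorem~\ref{thm:main}. Suppose that all out-degrees are
at most one, all costs are $1$, and exactly one voter approves $c^\star$. Then
\ccra{} is \NP-hard for ballots of size at most three, under each of the
following restrictions:
\begin{enumerate}
\item[(a)] all paths have length at most one;
\item[(b)] all in-degrees are at most one.
\end{enumerate}
For ballots of unbounded size, it is \Wtwo-hard with respect to $k+\redirect$
in case (b). It is also \Wtwo-hard in case (a) if we require only that exactly
one \emph{active} voter approves $c^\star$.
\end{theorem}

\begin{proof}
In the construction above, let $T_S$ be one arc from $r_S$ to an active voter
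with ballot $S$. The root still has ballot $S$, and every voter of $T_S$ still
approves only elements of $S$. Both directions of the proof use nothing else
about these ballots. Letting the followers form a path gives both statements
for (b).

For \Wtwo-hardness in (a), let the followers delegate directly to $v^\star$,
and no longer regard them as part of $T_Z$. They then approve $c^\star$ from
the start, and the counts in both directions are unchanged. For \NP-hardness in
(a), use no followers and put $\theta=k+1$. The padding is still possible: each
element is in at most two sets, so it has score at most $4$ before padding, and
$k\ge3$ once $Z$ has been added.
\end{proof}

\section{An Algorithmic Result}

The weaker requirement at the end of Theorem~\ref{thm:single} cannot be avoided
unless $\FPT=\Wtwo$.

\begin{theorem}\label{thm:fpt}
Let $\calR$ be as in Theorem~\ref{thm:main}. Suppose that all out-degrees and
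path lengths are at most one, all costs are $1$, and exactly one voter, active
or passive, approves $c^\star$. Then \ccra{} can be solved in time $(2k)^k$
times a polynomial in the input size.
\end{theorem}

\begin{proof}
The voter $v^\star$ who approves $c^\star$ is active, and nobody delegates to
it. After any redirections, every supporter of $c^\star$ has the same ballot as
$v^\star$. So we reject unless this ballot is $\{c^\star\}$.

Every arc ends at an active voter, so only voters whose own arc is redirected
can change their ballots. It is therefore best to redirect as many arcs as
possible, say $h\le k$, and to send them all to $v^\star$. This gives $c^\star$
the score $h+1$. We must decide whether removing at most $h$ passive voters
can bring every rival down to score at most $h$. Reject if some rival has score
above $2h$. Otherwise, while some rival has score above $h$, branch on which of
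its at most $2h$ passive supporters to remove, to depth at most $h$.
\end{proof}

\section{Outlook}

The hardness of redirecting delegations comes from a simple source: one
redirection can take a vote from a whole set of rivals, while the budget limits
what the preferred candidate can gain. We close with three questions.
(1)~Does Theorem~\ref{thm:main}(a) hold with unit costs? Claim~\ref{clm:cap}
relies on the arcs of cost $2$.
(2)~What is the complexity for single delegations and ballots of size two?
This was asked in \cite{AIJMT}, and our reduction does not answer it.
(3)~Our proof applies to every unraveling function with properties (U1) and
(U2). What happens for functions that violate (U2), such as those that always
return one candidate?

\begin{thebibliography}{9}

\bibitem{AIJMT}
S.~Alouf-Heffetz, T.~Inamdar, P.~Jain, Y.~More, and N.~Talmon,
\emph{Controlling delegations in liquid democracy}, arXiv:2403.07558, 2024.

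\bibitem{AJLP}
S.~Alouf-Heffetz, {\L}.~Janeczko, G.~Lisowski, and G.~Papasotiropoulos,
\emph{The cost perspective of liquid democracy: Feasibility and control},
in Proceedings of AAAI 2025, pp.~13538--13546.

\bibitem{BBRT}
M.~Bentert, N.~Boehmer, M.~Rymar, and H.~Tannenberg,
\emph{Who won? Winner determination and robustness in liquid democracy},
arXiv:2205.05482, 2022.

\bibitem{CFK}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh, \emph{Parameterized Algorithms}, Springer, 2015.

\bibitem{FHH}
P.~Faliszewski, E.~Hemaspaandra, and L.~A. Hemaspaandra,
\emph{How hard is bribery in elections?},
Journal of Artificial Intelligence Research, 35 (2009), pp.~485--532.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer,
\emph{Some simplified NP-complete graph problems},
Theoretical Computer Science, 1 (1976), pp.~237--267.

\bibitem{HHR}
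E.~Hemaspaandra, L.~A. Hemaspaandra, and J.~Rothe,
\emph{Anyone but him: The complexity of precluding an alternative},
Artificial Intelligence, 171 (2007), pp.~255--285.

\bibitem{LFZL}
H.~Liu, H.~Feng, D.~Zhu, and J.~Luan,
\emph{Parameterized computational complexity of control problems in voting
systems}, Theoretical Computer Science, 410 (2009), pp.~2746--2753.

\end{thebibliography}

\end{document}
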